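# THE EXACT CLASS OF WEAKLY CONVEX REGULARIZERS THAT ADMIT UNIFORM CONSTANT STEP SIZES IN LINEARLY CONSTRAINED NONCONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Single-loop primal-dual methods find an $\varepsilon$-stationary point of $\min\{f(x)+G(x):Ax=b\}$ in $O(\varepsilon^{-2})$ iterations when a dual error bound holds. We determine exactly which $\rho$-weakly convex terms $G$ allow this with *uniform* constant step sizes. Such step sizes may depend on $G$, $A$ and a Lipschitz bound $L$ for $\nabla f$, but not otherwise on $f$ or $b$. Call $G$ *polytopic* if the Jacobians of its proximal map are nonnegative combinations of finitely many fixed positive semidefinite matrices.

If $G$ is polytopic, a global dual error bound holds for every $A$. The randomized primal-dual coordinate method (N-RPDC) with $N$ blocks then has expected complexity $O(N\varepsilon^{-2})$, without compactness or a constraint qualification.

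If $G$ is not polytopic, a single linear constraint causes two failures, provided $L>\rho$ and one additional scalar variable is allowed. Every choice of constant parameters makes full-update N-RPDC cycle through infeasible points on some instance. Moreover, no consistent method that combines gradient, proximal and constraint evaluations linearly with fixed coefficients has any uniform convergence rate, even with randomization.

The polytopic class contains all proper finite sums of weakly convex ridge functions, convex piecewise linear-quadratic functions and functions with Lipschitz gradient. A norm or a closed convex constraint set belongs to it only if it is polyhedral. The key step is a converse to the Dikin–Stewart–Todd theorem on weighted least squares.

## 1 INTRODUCTION

We study the problem

$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+G(x)\qquad\text{s.t.}\quad Ax=b,\tag{P}$$

where $A\in\mathbb R^{n\times d}$ is nonzero. We make three *assumptions*. The gradient of $f$ is $L$-Lipschitz. The function $G$ is proper, lower semicontinuous (l.s.c.) and $\rho$-weakly convex, so that $G+\frac\rho2\|\cdot\|^2$ is convex. The optimal value $F^*$ is finite.

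A convex constraint $x\in\mathbb X$ is included in $G$ through its indicator function. For coordinate updates we write $G(x)=\sum_{i=1}^NG_i(x_i)$, and $N=1$ is always allowed.

The N-RPDC method of (Anonymous) solves (P) with complexity $O(\varepsilon^{-2})$. Its analysis assumes a compact domain and a local uniform metric subregularity property, for which piecewise affine data are given as a sufficient condition. Remarks 3.3 and 4.2 of that paper leave open whether the dual error bound extends to a nonsmooth regularizer, and whether a global bound is available. We answer the question behind both remarks:

*For which $G$ can constant step sizes be chosen once, and then work for every $f$ and every $b$?*

**Motivations.** The question matters for two families of regularizers, neither of which is piecewise linear-quadratic in general.

*Application 1: Scalar penalties.* Constrained regression, resource allocation and network models use sums of functions $\phi_j(\langle c_j,x\rangle)$. Besides box constraints, SCAD and MCP, these include entropies, barriers and powers $|t|^q$ with $1<q<2$. We show that all of them are admissible.

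*Application 2: Group and spectral penalties.* Structured estimation uses group Lasso norms, the nuclear norm, Euclidean balls and the semidefinite cone. We show that none of them is admissible, apart from degenerate polyhedral cases.

**Related works.** *Error bounds for primal-dual methods.* Building on (Hong & Luo, 2017), Zhang & Luo (2020a;b) proved a global dual error bound for polyhedral constraints and obtained uniform step sizes. Zhang et al. (2022) treated smooth convex inequalities under compactness, Slater and constant rank conditions, with step sizes that depend on the instance. Zhu & Li (2026) use a local dual error bound for functional constraints, and (arXiv:2612.33172) studies when fixed-parameter ADMM tolerates a nonsmooth second block. Li et al. (2026) prove worst-case lower bounds for a family of constant-penalty methods. To our knowledge, no earlier work characterizes the admissible regularizers.

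*Weighted least squares and sensitivity.* Dikin (1974), Stewart (1989) and Todd (1990) showed that weighted pseudoinverses stay bounded over all positive diagonal weights. Forsgren & Sporre (2001) extended this to nonnegative combinations of fixed semidefinite matrices. Our sufficiency argument rests on this fact, which is related to the proximity theory of separable convex programs (Hochbaum & Shanthikumar, 1990). Our necessity argument proves its converse. The closest precedent is the theorem of Walkup & Wets (1969) that only polyhedra have Lipschitz cross-sections.

*Fixed-parameter methods.* We describe algorithms as linear systems coupled to oracles, as in (Lessard et al., 2016; Ryu, 2020). Building a counterexample by interpolating a prescribed cycle is the approach of Goujaud et al. (2023).

**Main contributions.** For a given $A$, we show that the global dual error bound is equivalent to an inequality for the proximal Jacobians of $G$ (Proposition 3.1). This inequality holds for every $A$ if and only if it holds for every single row, and if and only if $G$ is polytopic (Theorem 3.2).

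We then show that the same condition governs algorithms. It gives N-RPDC complexity $O(N\varepsilon^{-2})$ (Theorem 4.1). When it fails, N-RPDC with $N=1$ has a cycle for every choice of constant parameters (Theorem 4.2). When it fails for a single row, no consistent linear method has a uniform rate (Theorem 4.3). Both negative results assume $L>\rho$, use one additional scalar variable, and choose $f$ and $b$ after the method. Theorem 4.4 collects the equivalences.

**Notations.** Vector norms are Euclidean and matrix norms are spectral. We write $B^\dagger$ for the pseudoinverse and $\mathcal I_{\mathbb S}$ for an indicator function. We set $\partial G(x)=\partial(G+\frac\rho2\|\cdot\|^2)(x)-\rho x$. For $0<t<1/\rho$, with $1/0=\infty$, let

$$P_t(u)=\arg\min_x\Big\{G(x)+\frac1{2t}\|x-u\|^2\Big\}.$$

This map is $(1-t\rho)^{-1}$-Lipschitz and is the gradient of a convex function. We denote by $\mathcal J_t$ the set of its Jacobians at its points of differentiability. They are symmetric and positive semidefinite (PSD).

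## 2 AUXILIARY PROBLEM AND ALGORITHM

We measure stationarity by

$$\operatorname{Res}(x,p)^2=\operatorname{dist}^2\big(0,\nabla f(x)+\partial G(x)+A^\top p\big)+\|Ax-b\|^2 .$$

A pair with $\operatorname{Res}(x,p)=0$ is a *KKT pair*.

### 2.1 The Auxiliary Problem

Following (Bertsekas, 1979; Zhang & Luo, 2020a), for $w=(x,z,p)$ define

$$\mathcal L^+_\gamma(w)=F(x)+\frac\sigma2\|x-z\|^2+\langle p,Ax-b\rangle+\frac\gamma2\|Ax-b\|^2 .$$

For $\sigma>L+\rho$, the two problems

$$\nu(z)=\min_{Ax=b}\Big\{F(x)+\frac\sigma2\|x-z\|^2\Big\},\qquad \psi(z,p)=\min_x\mathcal L^+_\gamma(x,z,p)$$

have unique solutions $x(z)$ and $x(z,p)$. The *global dual error bound* is the inequality

$$\|x(z,p)-x(z)\|\le\kappa\,\|Ax(z,p)-b\|\qquad\text{for all }z,p.\tag{1}$$

### 2.2 The Randomized Primal-Dual Coordinate Method

We use N-RPDC with the Euclidean proximal term. Its constant parameters are $\sigma,\gamma\ge0$, $\eta,\beta>0$ and $\alpha\in(0,1/\rho)$. In the notation of (Anonymous), $\alpha=\alpha_x$ and $\beta=\alpha_z\sigma$. The reference point $T(w)$ has components

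$$\begin{aligned}T_p(w)&=p+\eta(Ax-b),\\ T_x(w)&=P_\alpha\Big(x-\alpha\big[\nabla f(x)+\sigma(x-z)+A^\top\big(T_p(w)+\gamma(Ax-b)\big)\big]\Big),\\ T_z(w)&=z+\beta(x-z).\end{aligned}\tag{2}$$

**Algorithm 1 (N-RPDC).** Start from $w^0$ with $x^0\in\operatorname{dom}G$. For $k=0,1,\dots$:

1. Set $p^{k+1}=T_p(w^k)$.
2. Draw a block $i$ uniformly from $\{1,\dots,N\}$, independently of the past.
3. Replace block $i$ of $x^k$ and of $z^k$ by block $i$ of $T_x(w^k)$ and of $T_z(w^k)$.

For $N=1$ and $\sigma=0$, this is the linearized augmented Lagrangian method.

To make uniformity precise, let $\mathcal P(G,A,L)$ be the family of all problems

$$\min_{x\in\mathbb R^d,\ y\in[-1,1]}\ f(x,y)+G(x)\qquad\text{s.t.}\quad Ax=b\tag{3}$$

in which $\nabla f$ is $L$-Lipschitz on $\mathbb R^{d+1}$ and the optimal value is finite. Each is an instance of (P), with nonsmooth term $G(x)+\mathcal I_{[-1,1]}(y)$ and matrix $(A,0)$. The scalar $y$ is needed only in the negative results.

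## 3 PROXIMAL JACOBIANS, THE ERROR BOUND, AND POLYTOPIC FUNCTIONS

### 3.1 The Error Bound for a Given Matrix

**Definition 3.1 (stable pair).** *The pair $(G,A)$ is stable if there are $t\in(0,1/\rho)$ and $\kappa_0<\infty$ such that*

$$\|MA^\top q\|\le\kappa_0\|AMA^\top q\|\qquad\text{for all }M\in\mathcal J_t,\ q\in\mathbb R^n.\tag{4}$$

**Proposition 3.1 (stability is the dual error bound).** *The following are equivalent.*

*(a) The pair $(G,A)$ is stable.*

*(b) For all $\ell,\mu>0$ there is $\kappa$ with the following property. For every $(\rho+\mu)$-strongly convex $\varphi$ with $\ell$-Lipschitz gradient, the minimizer of $G+\varphi$ on $\{Ax=b\}$ is a $\kappa$-Lipschitz function of $b\in A(\operatorname{dom}G)$.*

*(c) For all $L\ge0$ and $\sigma>L+\rho$ there is $\kappa$ such that (1) holds for every $f$ with $L$-Lipschitz gradient, every $b\in A(\operatorname{dom}G)$ and every $\gamma\ge0$.*

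*(d) For every $t\in(0,1/\rho)$, inequality (4) holds with some $\kappa_0$.*

*Under (4), one may take $\kappa=\kappa_0(L+\sigma+1/t)/(\sigma-L-\rho)$ in (c).*

**Remark 3.1 (comparison with metric subregularity).** The assumption of (Anonymous) also bounds the distance to the multiplier set, and it can fail for stable pairs. Take $G(x)=|x|^{3/2}$ on $[-1,1]$, $f=0$, $z=0$ and the constraint $x=0$. Then (4) is trivial. However, the only multiplier is $0$, while the residual $|x(0,p)|$ is $O(p^2)$.

### 3.2 The Classification

The next theorem concerns matrices only. The implication (ii)$\Rightarrow$(iii) is the known boundedness of weighted pseudoinverses. The new part is (i)$\Rightarrow$(ii).

**Theorem 3.1 (converse to the Dikin–Stewart–Todd theorem).** *For any set $\mathcal M$ of PSD $d\times d$ matrices, the following are equivalent.*

*(i) For every $a\in\mathbb R^d$ there is $\kappa_a$ with $\|Ma\|\le\kappa_a\,a^\top Ma$ for all $M\in\mathcal M$.*

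*(ii) There are finitely many vectors $c_1,\dots,c_r$ such that every $M\in\mathcal M$ equals $\sum_jd_jc_jc_j^\top$ for some $d_j\ge0$.*

*(iii) For every $A$ there is $\kappa_A$ with $\|MA^\top q\|\le\kappa_A\|AMA^\top q\|$ for all $M\in\mathcal M$ and all $q$.*

No uniformity in $a$ is assumed in (i). For compact sets of positive definite matrices, conclusion (ii) goes back to Motzkin & Wasow (1953). Here the matrices may be singular, as proximal Jacobians are at kinks and active constraints.

**Definition 3.2 (polytopic function).** *The function $G$ is polytopic if $\mathcal J_t$ satisfies condition (ii) of Theorem 3.1 for some $t\in(0,1/\rho)$.*

Since $\mathcal J_t$ is bounded, this says that it fits inside a polytope of PSD matrices.

**Theorem 3.2 (classification).** *The following are equivalent: (a) $G$ is polytopic; (b) $(G,A)$ is stable for every $A$; (c) $(G,a^\top)$ is stable for every $a\in\mathbb R^d$. Definition 3.2 does not depend on $t$.*

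*Proof.* By Proposition 3.1, stability can be tested at any fixed $t$. Apply Theorem 3.1 to $\mathcal J_t$. □

### 3.3 Members and Nonmembers

**Proposition 3.2 (examples).**

*(a) Every proper l.s.c. weakly convex function of one variable is polytopic. So is every proper convex piecewise linear-quadratic function.*

*(b) If $G_1,\dots,G_m$ are polytopic and $\nabla f$ is Lipschitz, then $f(x)+\sum_jG_j(K_jx+k_j)$ is polytopic whenever it is proper.*

*(c) The indicator function of a nonempty closed convex set is polytopic if and only if the set is a polyhedron.*

*(d) A norm is polytopic if and only if it is polyhedral.*

**Remark 3.2 (the Euclidean norm).** Remark 3.2 of (Anonymous) lists the $\ell_2$-norm among the admissible terms. For this norm, even the local bound with a fixed $b$ fails. Take $G=\|\cdot\|$ on $[-1,1]^2$, $f=0$, $\sigma=1$, $z=(0,1)$ and the constraint $x_1=0$. Then $x(z)=0$. For small $r>0$, a suitable $p$ gives $x(z,p)=(r,x_2)$, where $x_2/\sqrt{r^2+x_2^2}=1-x_2$. Thus $x_2\sim(r^2/2)^{1/3}$, which is not $O(r)$.

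## 4 CONVERGENCE AND FAILURE OF CONSTANT-STEP METHODS

### 4.1 Descent Property and Iteration Complexity

We use the Lyapunov function of (Zhang & Luo, 2020a; Anonymous),

$$\Lambda(w)=\mathcal L^+_\gamma(w)+2\big(\nu(z)-\psi(z,p)\big).$$

Since $\mathcal L_\gamma^+\ge\psi$ and $\nu\ge\psi$, we have $\Lambda\ge\nu\ge F^*$.

Let $(G,A)$ be stable, $L>0$ and $\gamma\ge0$. Set $\sigma=2(L+\rho)$, take $\kappa$ from Proposition 3.1(c), and put

$$\alpha=\frac1{2(L+2\sigma+\gamma\|A\|^2)},\qquad \tau=\frac{\alpha\sigma^2}{256\|A\|^2},\qquad \eta=\frac\tau N,\qquad \beta=\frac1{4+2\sigma\kappa^2/\tau}.\tag{5}$$

**Lemma 4.1 (expected decrease).** *With these parameters, one step from $w$ to $w^+$ satisfies*

$$\Lambda(w)-\mathbb E\Lambda(w^+)\ge\frac1N\Big[\frac{\|T_x(w)-x\|^2}{8\alpha}+\sigma\|T_z(w)-z\|^2+\frac\tau4\|Ax-b\|^2\Big].$$

**Theorem 4.1 (complexity for stable pairs).** *Let $(G,A)$ be stable and use the parameters (5). There is $C$, depending only on $L,\rho,\gamma,\|A\|$ and $\kappa$, such that for every instance of (P) and every starting point,*

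$$\sum_{k=0}^\infty\mathbb E\operatorname{Res}\big(T_x(w^k),T_p(w^k)\big)^2\le CN\big(\Lambda(w^0)-F^*\big).\tag{6}$$

*Hence the residual tends to zero almost surely, and its expectation is at most $\varepsilon$ for some $k\le CN(\Lambda(w^0)-F^*)\varepsilon^{-2}$.*

The theorem requires neither a bounded domain, nor bounded subgradients, nor the existence of multipliers.

### 4.2 Cycles When the Error Bound Fails

**Theorem 4.2 (necessity of the error bound).** *Suppose that $(G,A)$ is not stable and $L>\rho$. For every choice of constant parameters, there are a problem in $\mathcal P(G,A,L)$ and a starting point from which N-RPDC with $N=1$ is periodic, with $Ax^k\ne b$ for every $k$.*

### 4.3 No Other Linear Method Has a Uniform Rate

Fix a constraint matrix $A$. A *linear step* maps a state $\xi\in\mathbb R^s$ to a new state through finitely many calls to three kinds of oracle: the gradient $\nabla f$, proximal maps $P_t$ with fixed $t\in(0,1/\rho)$, and the residual $x\mapsto Ax-b$. The argument of each call, and the new state, are fixed linear functions of $\xi$ and of the earlier answers.

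A *linear method* draws its steps independently from a fixed distribution on finitely many linear steps. Its *averaged step* is their expectation. The state dimension and all coefficients may be designed with full knowledge of $G$, $A$ and $L$.

**Definition 4.1 (consistency).** *A linear method is consistent if there is a linear map $\Theta$ such that the following hold for every $b$, every $f$ with $L$-Lipschitz gradient and every proper l.s.c. $\rho$-weakly convex nonsmooth term.*

*(i) The map $(x,p)\mapsto\Theta(x,p,\nabla f(x))$ is a bijection from the KKT pairs onto the fixed points of the averaged step. Both sets may be empty.*

*(ii) At such a state, each step returns the same state, calls $\nabla f$ only at $x$, and calls $P_t$ only at $x-t(\nabla f(x)+A^\top p)$.*

N-RPDC is consistent for every $N$, with $\Theta(x,p,\cdot)=(x,x,p)$. For a single constraint, so are the Condat–Vũ and Davis–Yin iterations. The model allows momentum, any fixed amount of memory and any fixed number of inner iterations.

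**Definition 4.2 (uniform rate).** *A consistent linear method has a uniform rate on a family of problems if there is a sequence $\omega_K\to0$ such that*

$$\min_{0\le k\le K}\mathbb E\|\xi^{k+1}-\xi^k\|\le\omega_K\|\xi^0-\xi^*\|\qquad(K\ge1)\tag{7}$$

*for every problem in the family, every $\xi^0$, and every state $\xi^*$ that encodes a KKT pair at a global minimizer.*

This is the usual form of a fixed-point residual guarantee, with arbitrarily slow decay allowed.

**Theorem 4.3 (impossibility).** *Suppose that $(G,a^\top)$ is not stable and $L>\rho$. Then no consistent linear method has a uniform rate on $\mathcal P(G,a^\top,L)$.*

### 4.4 The Dichotomy

**Theorem 4.4 (main result).** *Let $G$ be proper, l.s.c. and $\rho$-weakly convex, and let $L>\rho$. For each $A\neq0$, the following are equivalent.*

*(a) The global dual error bound holds in the uniform sense of Proposition 3.1(c).*

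*(b) For every block decomposition of the nonsmooth term of (3), one choice of parameters and of $C$ gives (6) on all of $\mathcal P(G,A,L)$.*

*(c) For $N=1$, one choice of parameters gives $\liminf_k\|Ax^k-b\|=0$ on all of $\mathcal P(G,A,L)$, from every starting point.*

*Furthermore, the following are equivalent.*

*(I) The function $G$ is polytopic.*

*(II) Statements (a)–(c) hold for every $A\ne0$.*

*(III) For every $a\ne0$, some consistent linear method has a uniform rate on $\mathcal P(G,a^\top,L)$.*

## 5 SCOPE OF THE RESULTS

The negative results concern parameters fixed before $f$ and $b$ are known. They do not cover step sizes tuned to one instance or one accuracy, adaptive rules, or non-quadratic Bregman terms. The cycles of Theorem 4.2 are for $N=1$ and particular starting points. For $N>1$ we prove only the absence of a uniform rate. On the positive side, the constant $\kappa$ is finite but can be very large.

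## REFERENCES

Anonymous. Randomized primal-dual coordinate method for large-scale linearly constrained nonsmooth nonconvex optimization. Manuscript under double-blind review.

D. P. Bertsekas. Convexification procedures and decomposition methods for nonconvex optimization problems. *J. Optim. Theory Appl.*, 29(2), 1979.

F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

I. I. Dikin. On the speed of an iterative process. *Upravlyaemye Sistemy*, 12, 1974.

Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172, 2026.

A. Forsgren and G. Sporre. On weighted linear least-squares problems related to interior methods for convex quadratic programming. *SIAM J. Matrix Anal. Appl.*, 23(1), 2001.

B. Goujaud, A. Dieuleveut, and A. Taylor. Counter-examples in first-order optimization: a constructive approach. *IEEE Control Systems Letters*, 7, 2023.

D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *J. ACM*, 37(4), 1990.

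M. Hong and Z.-Q. Luo. On the linear convergence of the alternating direction method of multipliers. *Math. Program.*, 162, 2017.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 26(1), 2016.

L. Li, K. Deng, J. Hu, and C. Cui. Dual-accelerated linearized augmented Lagrangian method with a constant penalty for nonconvex composite optimization. arXiv:2611.40934, 2026.

T. S. Motzkin and W. Wasow. On the approximation of linear elliptic differential equations by difference equations with positive coefficients. *J. Math. and Phys.*, 31, 1953.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

E. K. Ryu. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. *Math. Program.*, 182, 2020.

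G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 112, 1989.

M. J. Todd. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Oper. Res.*, 38(6), 1990.

D. W. Walkup and R. J.-B. Wets. A Lipschitzian characterization of convex polyhedra. *Proc. Amer. Math. Soc.*, 23, 1969.

J. Zhang and Z.-Q. Luo. A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization. *SIAM J. Optim.*, 30(3), 2020a.

J. Zhang and Z.-Q. Luo. A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization. arXiv:2006.16440, 2020b.

J. Zhang, W. Pu, and Z.-Q. Luo. On the iteration complexity of smoothed proximal ALM for nonconvex optimization problem with convex constraints. arXiv:2207.06304, 2022.

L. Zhu and J. Li. Nonconvex composite functional constraints via first-order augmented Lagrangian methods under local regularity. arXiv:2607.08954, 2026.

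## A APPENDIX

Subsections A.1–A.3 prove the results of Section 3, and Subsections A.4–A.7 prove those of Section 4.

### A.1 Proof of Proposition 3.1

Let $\Pi_b(u)$ be the minimizer of $G+\frac1{2t}\|\cdot-u\|^2$ on $\{Ax=b\}$.

**Step 1: (4) implies that $\Pi_b(u)$ is $\kappa_0$-Lipschitz in $b$.** For $\delta>0$, let $x_\delta(u,b)$ minimize

$$tG(x)+\tfrac12\|x-u\|^2+\tfrac1{2\delta}\|Ax-b\|^2 .$$

By strong convexity, $x_\delta$ is Lipschitz in $(u,b)$. It is characterized by

$$x_\delta=P_t(v),\qquad v=u-A^\top p,\qquad \delta p=Ax_\delta-b.$$

The map $(u,b)\mapsto(v,p)$ is Lipschitz and has the Lipschitz inverse $(v,p)\mapsto(v+A^\top p,\ AP_t(v)-\delta p)$. Lipschitz maps between spaces of equal dimension preserve null sets. So, for almost every $(u,b)$, this map is differentiable and $P_t$ has a Jacobian $M\in\mathcal J_t$ at $v$. Differentiation gives

$$\frac{\partial x_\delta}{\partial b}=MA^\top(AMA^\top+\delta I)^{-1}.$$

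By (4), its norm is at most $\kappa_0\|AMA^\top(AMA^\top+\delta I)^{-1}\|\le\kappa_0$. Thus $x_\delta$ is $\kappa_0$-Lipschitz in $b$.

For $b\in A(\operatorname{dom}G)$, comparison with $\Pi_b(u)$ shows that $x_\delta$ stays bounded and $Ax_\delta\to b$ as $\delta\downarrow0$. Lower semicontinuity then gives $x_\delta\to\Pi_b(u)$, which proves the claim.

**Step 2: (a) implies (b).** Let $x$ and $x'$ be the minimizers for $b$ and $b'$. With $u=x'-t\nabla\varphi(x')$ we have $x'=\Pi_{b'}(u)$. By Step 1, the vector $e=x'-\Pi_b(u)$ has norm at most $\kappa_0\|b-b'\|$.

The $\rho$-weakly convex function $G+\mathcal I_{\{Ax=b\}}$ has the subgradient $-\nabla\varphi(x)$ at $x$ and the subgradient $e/t-\nabla\varphi(x')$ at $x'-e$. Put $\Delta=x-x'$ and $D=\nabla\varphi(x)-\nabla\varphi(x')-\rho\Delta$. Weak convexity gives

$$\big\langle\Delta+e,\ D+(1/t-\rho)e\big\rangle\le0 .$$

Since $\langle\Delta,D\rangle\ge\mu\|\Delta\|^2$ and $\|D\|\le\ell\|\Delta\|$, we obtain $\mu\|\Delta\|\le(\ell+1/t)\|e\|$.

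**Step 3: (b) implies (c).** Take $\varphi=f+\frac\sigma2\|\cdot-z\|^2$. The point $x(z,p)$ minimizes $G+\varphi$ on $\{x:Ax=Ax(z,p)\}$, because the other terms of $\mathcal L_\gamma^+$ are constant there. Apply (b) with $\ell=L+\sigma$ and $\mu=\sigma-L-\rho$.

**Step 4: (c) implies (d).** Take $f=0$, $\gamma=0$, $\sigma=1/t$, $z=u$ and $b=AP_t(u)$. Then $x(z)=P_t(u)$ and $x(z,p)=P_t(u-tA^\top p)$. Hence

$$\|P_t(u-tA^\top p)-P_t(u)\|\le\kappa\big\|A\big(P_t(u-tA^\top p)-P_t(u)\big)\big\|.\tag{8}$$

At a point $u$ of differentiability, letting $p\to0$ along the direction $q$ gives (4). Finally, (d) implies (a). □

Inequality (8) also follows directly if $\Pi_b(u)$ is $\kappa$-Lipschitz in $b$ for one fixed $t$ and all $u$. We use this in Subsection A.3.

### A.2 Proof of Theorem 3.1

**(i) implies (ii).** Call two vectors $a,a'$ *compatible* if $a^\top Ma'\ge0$ for all $M\in\mathcal M$. By (i),

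$$a^\top Ma'\ge a^\top Ma-\|Ma\|\,\|a'-a\|\ge\big(1-\kappa_a\|a'-a\|\big)\,a^\top Ma .$$

So every $a$ has a neighborhood $U_a$ whose points are all compatible with $a$.

*Claim.* Every polytope $Q\subset\mathbb R^d$ is a finite union of sets $\operatorname{conv}V$, where each $V$ is a finite set of pairwise compatible points.

We use induction on $\dim Q$, in the spirit of Cousin's lemma. The case of a point is trivial. Let $\dim Q\ge1$. For $a\in Q$, let $Q_a$ be the intersection of $Q$ with a closed cube that is centered at $a$ and contained in $U_a$. By compactness, finitely many $Q_a$ cover $Q$.

A ray from $a$ through another point of $Q_a$ leaves $Q_a$ through a facet. Therefore $Q_a$ is the union of the sets $\operatorname{conv}(\{a\}\cup E)$ over its facets $E$. By induction, each $E$ is a finite union of sets $\operatorname{conv}V$ with $V$ pairwise compatible. Since $V\subset U_a$, the set $V\cup\{a\}$ is also pairwise compatible. This proves the claim.

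Apply the claim to $Q=[-1,1]^d$, obtaining sets $V_1,\dots,V_m$. Define

$$\mathcal C=\{M=M^\top:\ a^\top Ma'\ge0\ \text{ for all }l\text{ and all }a,a'\in V_l\}.$$

This is a polyhedral cone that contains $\mathcal M$. If $M\in\mathcal C$, expanding convex combinations shows that $x^\top Mx\ge0$ on each $\operatorname{conv}V_l$, hence on $Q$. So every member of $\mathcal C$ is PSD. By the Minkowski–Weyl theorem, $\mathcal C$ has finitely many generators. Writing each generator as a sum of matrices $cc^\top$ gives (ii).

**(ii) implies (iii).** We include a proof of this known implication. Let $C=(c_1,\dots,c_r)$, $B=AC$ and $M=CDC^\top$ with $D=\operatorname{diag}(d_j)$. Put $\zeta=DB^\top q$, so that $MA^\top q=C\zeta$ and $AMA^\top q=B\zeta$. Consider the polyhedron

$$Z=\{\zeta':\ B\zeta'=B\zeta,\quad \zeta'_j\zeta_j\ge0\ \text{ for all }j,\quad \zeta'_j=0\text{ whenever }\zeta_j=0\}.$$

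A recession direction $v$ of $Z$ satisfies $0=q^\top Bv=\sum_{\zeta_j\ne0}v_j\zeta_j/d_j$. All terms are nonnegative, so $v=0$. Hence $Z$ is a polytope containing $\zeta$.

Each vertex of $Z$ is supported on a set $I$ of linearly independent columns of $B$, so its norm is at most $\|B_I^\dagger\|\,\|B\zeta\|$. Thus (iii) holds with $\kappa_A=\|C\|\max_I\|B_I^\dagger\|$.

**(iii) implies (i).** Take $A=a^\top$ and $q=1$. □

### A.3 Proof of Proposition 3.2

(a) In one variable the Jacobians are nonnegative numbers. The proximal map of a convex piecewise linear-quadratic function is piecewise affine (Rockafellar & Wets, 1998, Proposition 12.30), so it has finitely many Jacobians.

(b) The function $\hat G(x,x_1,\dots,x_m)=\sum_jG_j(x_j)$ has block diagonal proximal Jacobians, so it is polytopic. By Theorem 3.2, Proposition 3.1(b) applies to $\hat G$ with the constraints $Ax=b$ and $x_j=K_jx+k_j$. Take

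$$\varphi=f(x)+\frac1{2t}\Big(\|x-u\|^2+\sum_j\|x_j-K_jx-k_j\|^2\Big),$$

which is sufficiently strongly convex for small $t$. The $x$-component of the minimizer is the point $\Pi_b(u)$ of the composite function. It is Lipschitz in $b$, uniformly in $u$. Thus (8) and (4) hold for the composite function and every $A$, and Theorem 3.2 applies.

(c) Polyhedra are covered by (a). Conversely, let $\mathcal I_{\mathbb X}$ be polytopic and put $\mathbb X_b=\mathbb X\cap\{Ax=b\}$. Apply Proposition 3.1(b) with $\rho=0$, $\varphi=\frac12\|\cdot-u\|^2$ and $u\in\mathbb X_b$. This gives $\operatorname{dist}(u,\mathbb X_{b'})\le\kappa\|b-b'\|$ whenever $\mathbb X_{b'}\ne\emptyset$. Walkup & Wets (1969) proved that a closed convex set is a polyhedron if, for every linear map $A$, its nonempty sections $\mathbb X_b$ are Lipschitz in $b$ in the Hausdorff distance.

(d) Polyhedral norms are covered by (a). Let $G$ be a polytopic norm with dual unit ball $\mathbb B$. Take $\rho=0$, $t=1$ and nonzero vectors $c_j$ as in Definition 3.2. By the mean value theorem for Lipschitz maps (Clarke, 1983, Proposition 2.6.5), $P_1(u)-P_1(u')=M(u-u')$ for some $M$ in the closed convex hull of $\mathcal J_1$. This $M$ is again of the form $\sum_jd_jc_jc_j^\top$ with $d_j\ge0$.

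Let $s$ be a boundary point of $\mathbb B$ with a unique outer unit normal $x$. Suppose that $x$ is parallel to no $c_j$. Choose $v_0\perp x$ with $\langle c_j,v_0\rangle\ne0$ for all $j$. Then choose $v$ near $v_0$ with $\langle x,v\rangle>0$ and $\langle c_j,v\rangle\langle c_j,v_0\rangle>0$ for all $j$.

For small $\delta>0$ we have $s-\delta v\in\mathbb B$, so $P_1(s-\delta v)=0$. Also $P_1(s+\lambda x)=\lambda x$ for $\lambda>0$. Therefore

$$\lambda x=\sum_jd_j\langle c_j,\lambda x+\delta v\rangle c_j .$$

For small $\lambda$, taking the inner product with $v_0$ forces all $d_j=0$, a contradiction.

So $\mathbb B$ has finitely many tangent half-spaces. A full-dimensional closed convex set is the intersection of its tangent half-spaces (Rockafellar, 1970, Theorem 18.8). Hence $\mathbb B$ is a polytope. □

### A.4 Proofs of Lemma 4.1 and Theorem 4.1

The argument follows (Zhang & Luo, 2020a; Anonymous), with the global bound (1) in place of a local one. Write

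$$r=Ax-b,\quad d_x=T_x(w)-x,\quad d_z=T_z(w)-z,\quad \hat x=x(z,p^+),\quad \hat r=A\hat x-b.$$

The increments $\Delta x$ and $\Delta z$ are the selected blocks of $d_x$ and $d_z$. The function $\mathcal L^+_\gamma$ is $\frac\sigma2$-strongly convex in $x$.

**Step 1: The augmented Lagrangian.** The dual update increases $\mathcal L_\gamma^+$ by $\eta\|r\|^2$. In the primal update, the first-order change of the smooth part plus the change of $G$ is at most $-\frac1{2\alpha}\|\Delta x\|^2-\frac\sigma\beta\|\Delta z\|^2$. The remainder is at most $\frac1{4\alpha}\|\Delta x\|^2+\sigma\|\Delta z\|^2$. Thus

$$\mathcal L^+_\gamma(w^+)-\mathcal L^+_\gamma(w)\le\eta\|r\|^2-\frac{\|\Delta x\|^2}{4\alpha}-\sigma\Big(\frac1\beta-1\Big)\|\Delta z\|^2 .$$

**Step 2: The duality gap.** Using $\hat x$ and $x(z)$ as trial points gives

$$\psi(z,p^+)-\psi(z,p)\ge\eta\langle r,\hat r\rangle,\qquad \nu(z^+)-\nu(z)\le\sigma\langle z-x(z),\Delta z\rangle+\tfrac\sigma2\|\Delta z\|^2 .$$

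For every $x'$, strong convexity gives

$$\mathcal L^+_\gamma(x',z^+,p^+)\ge\psi(z,p^+)+\tfrac\sigma4\|x'-\hat x\|^2+\sigma\langle z-x',\Delta z\rangle+\tfrac\sigma2\|\Delta z\|^2 .$$

Minimizing over $x'$ yields $\psi(z^+,p^+)-\psi(z,p^+)\ge\sigma\langle z-\hat x,\Delta z\rangle-\frac\sigma2\|\Delta z\|^2$.

**Step 3: Combination.** Add these estimates, take expectations and use (1):

$$N\big(\mathbb E\Lambda(w^+)-\Lambda(w)\big)\le\tau\|r-\hat r\|^2-\tau\|\hat r\|^2-\frac{\|d_x\|^2}{4\alpha}-\sigma\Big(\frac1\beta-3\Big)\|d_z\|^2+2\sigma\kappa\|\hat r\|\|d_z\| .$$

At $T_x(w)$, the function $\mathcal L_\gamma^+(\cdot,z,p^+)$ has a subgradient of norm at most $\frac3{2\alpha}\|d_x\|$. Strong convexity and $\alpha\sigma\le1$ give $\|x-\hat x\|\le\frac4{\alpha\sigma}\|d_x\|$. Hence $\tau\|r-\hat r\|^2\le\|d_x\|^2/(16\alpha)$. Also,

$$2\sigma\kappa\|\hat r\|\|d_z\|\le\frac\tau2\|\hat r\|^2+\frac{2\sigma^2\kappa^2}\tau\|d_z\|^2,\qquad \|\hat r\|^2\ge\tfrac12\|r\|^2-\|r-\hat r\|^2 .$$

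Substituting these three bounds and the value of $\beta$ proves Lemma 4.1.

Finally, the optimality condition of the proximal step gives

$$\operatorname{Res}\big(T_x(w),T_p(w)\big)\le\Big(\frac1\alpha+L+\|A\|\Big)\|d_x\|+\frac\sigma\beta\|d_z\|+(1+\gamma\|A\|)\|r\| .$$

Summing Lemma 4.1 over $k$ and using $\Lambda\ge F^*$ proves (6). □

### A.5 Proof of Theorem 4.2

We construct a cycle for a linearized iteration and then adjust $f$ to make it exact. Fix the parameters and $\sigma_0\in(\rho,L)$.

**Step 1: Linearization.** By Proposition 3.1, (4) fails at $t=\alpha$. So for any $\kappa$ there is a point $u^*$ with Jacobian $M\in\mathcal J_\alpha$ such that $\|MA^\top S^\dagger\|>\kappa$, where $S=AMA^\top$. Here we used $MA^\top=MA^\top S^\dagger S$. Write $M=EE^\top$, $\bar A=AE$ and $x^*=P_\alpha(u^*)$. For $v,\delta,c$ to be chosen, define

$$f_0(x,y)=\frac{\langle x^*-u^*,x\rangle}\alpha+\frac{\sigma_0}2\|x-x^*\|^2-\frac\delta\alpha\,y\,\langle v,x-x^*\rangle+\frac c{2\alpha}y^2 .$$

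With $b=Ax^*$, the point $(x^*,0)$ and the multiplier $0$ give a fixed point of the iteration. Linearize (2) there and look for solutions proportional to $\lambda^k$. Put

$$m(\lambda)=(\lambda-1)\Big(1+\frac{\alpha\sigma}{\lambda-1+\beta}\Big),\quad \theta(\lambda)=\lambda-m(\lambda)-\alpha\sigma_0,\quad \chi(\lambda)=\frac{\lambda-1}{\alpha(\eta\lambda+\gamma(\lambda-1))}.$$

After eliminating $z$ and $p$, the equations for the amplitudes of $x$ and $y$ are

$$\lambda x=M\big(\theta x+\delta yv-A^\top Ax/\chi\big),\qquad my=\delta\,v^\top x-cy .$$

They hold with $y=1$ and $x=\delta E\xi$ provided that, for some $\pi$,

$$\begin{pmatrix}\lambda I-\theta E^\top E&\bar A^\top\\ \bar A&-\chi I\end{pmatrix}\begin{pmatrix}\xi\\ \pi\end{pmatrix}=\begin{pmatrix}E^\top v\\0\end{pmatrix},\qquad c=\delta^2R(\lambda)-m(\lambda),\tag{9}$$

where $R(\lambda)=v^\top E\xi$. We restrict $\pi$ to the (complexified) range of $\bar A$.

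Since $\theta(1)=1-\alpha\sigma_0$ and $\|M\|\le(1-\alpha\rho)^{-1}$, the upper left block is positive definite at $\lambda=1$. Also $\chi(1)=0$. The system is therefore uniquely solvable near $\lambda=1$, and $R$ is analytic there and real on the real axis.

**Step 2: A periodic linear solution.** Choose a unit vector $v_0$ for which $\pi_0=S^\dagger AMv_0$ has norm greater than $\kappa$. Then $\xi_0=E^\top v_0-\bar A^\top\pi_0$ is the orthogonal projection of $E^\top v_0$ onto $\ker\bar A$. Set $v=v_0-\theta(1)E\xi_0$. The pair $(\xi_0,\pi_0)$ solves the system in (9) at $\lambda=1$.

The quantities $E$, $\xi_0$, $v$ and $R(1)$ are bounded independently of $\kappa$. Differentiating the symmetric system gives

$$R'(1)=\frac{\|\pi_0\|^2}{\alpha\eta}-\xi_0^\top\big(I-\theta'(1)E^\top E\big)\xi_0\ \ge\ \frac{\kappa^2}{\alpha\eta}-O(1).$$

Take $\kappa$ large. For a large odd integer $K$, let $\lambda$ be the $K$-th root of unity with the smallest positive argument. Set

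$$\delta^2=\frac{\operatorname{Im}m(\lambda)}{\operatorname{Im}R(\lambda)}\ \longrightarrow\ \frac{1+\alpha\sigma/\beta}{R'(1)}>0\qquad(K\to\infty).$$

Then $c$ in (9) is real. By taking first $\kappa$ and then $K$ large, we make $\delta$ and $c$ so small that $\|\nabla^2f_0\|<L$.

Multiply the solution by $e^{i\phi}$ and take real parts. This gives a real $K$-periodic solution of the linearized iteration, with components $x_k,y_k$ and proximal arguments $u_k$ satisfying $x_{k+1}=Mu_k$. The amplitude of $Ax_k$ is $\delta\chi\pi\ne0$. So for a generic phase $\phi$, all $Ax_k$ are nonzero and $y_0,\dots,y_{K-1}$ are distinct.

**Step 3: An exact cycle.** For small $s>0$, define the $K$-periodic sequences

$$U_k=u^*+su_k,\qquad X_{k+1}=P_\alpha(U_k)=x^*+sx_{k+1}+o(s),\qquad Y_k=sy_k\in(-1,1).$$

Let $b=\frac1K\sum_{k<K}AX_k$. Then $b\in A(\operatorname{dom}G)$, because the domain is convex. Moreover, $AX_k-b=sAx_k+o(s)\ne0$.

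The $z$-recursion driven by $(X_k,Y_k)$ has a unique periodic solution, since $(1-\beta)^K\ne1$. The $p$-recursion has a unique periodic solution with mean zero, by the choice of $b$. Both agree with the scaled linear solution up to $o(s)$.

By (2), there is one value of the gradient at $(X_k,Y_k)$ that makes the next proximal argument equal to $(U_k,Y_{k+1})$. By Step 2, this value is $\nabla f_0(X_k,Y_k)+e_k$ with $e_k=o(s)$.

The $K$ points $W_k=(X_k,Y_k)$ are at mutual distance at least $c_0s$ for some $c_0>0$. Let $\zeta$ be a smooth function that equals $1$ near the origin and is supported in the ball of radius $c_0/2$. Put

$$f(W)=f_0(W)+\sum_{k<K}\langle e_k,W-W_k\rangle\,\zeta\big((W-W_k)/s\big).$$

This function has the required gradients. Its Hessian differs from that of $f_0$ by $o(1)$, so $\nabla f$ is $L$-Lipschitz for small $s$. The optimal value is finite, because $\sigma_0>\rho$ and $y$ is bounded. The constructed sequences therefore form an exact cycle for a problem in $\mathcal P(G,A,L)$. □

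### A.6 Proof of Theorem 4.3

Suppose that a consistent linear method satisfies (7). Fix $\sigma_0\in(\rho,L)$ and let $h=G+\frac{\sigma_0}2\|\cdot\|^2$. The conjugate $h^*$ has the Lipschitz gradient $\nabla h^*(u)=P_{1/\sigma_0}(u/\sigma_0)$.

Since (4) fails for $a^\top$, there are points $u_j$ with Hessians $M_j=\nabla^2h^*(u_j)$ such that $M_ja\ne0$ and

$$\delta_j:=\big(a^\top M_ja/\|M_ja\|\big)^{1/2}\to0 .$$

Put $x_j=\nabla h^*(u_j)$, $v_j=M_ja/\|M_ja\|$ and $e_j=\delta_j\|M_ja\|$, so that $a^\top M_ja=\delta_je_j$. Pass to a subsequence with $M_j\to M$. Then $a^\top Ma=0$, so $Ma=0$.

**Step 1: The test problems.** Fix $c\in\mathbb R$ and $s\in\{-1,1\}$. Let $c_j=ce_j+\delta_j^2v_j^\top M_jv_j$, and consider the constraint $a^\top x=a^\top x_j$ with the smooth term

$$f_j(x,y)=\frac{\sigma_0}2\|x\|^2-\langle u_j,x\rangle-s\delta_j\,y\,\langle v_j,x-x_j\rangle+\frac{c_j}2y^2 .$$

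The point $(x_j,0)$ with multiplier $0$ is a KKT pair. Minimizing the Lagrangian over $x$ gives

$$\Psi_j(y,p)=-h^*(u_j+s\delta_jyv_j-pa)+\langle s\delta_jyv_j-pa,x_j\rangle+\frac{c_j}2y^2 .$$

At the origin, $\Psi_j$ equals the objective value at $(x_j,0)$, has zero gradient, and has the Hessian

$$H_j=e_j\begin{pmatrix}c&s\\ s&-\delta_j\end{pmatrix}.$$

For large $j$ we have $c+1/\delta_j>0$. Hence there is $r_j>0$ with $\Psi_j(y,sy/\delta_j)\ge\Psi_j(0,0)$ for $|y|\le2r_j$. The Lipschitz continuity of $\nabla h^*$ also gives $\Psi_j(y,0)\ge\Psi_j(0,0)-o(1)y^2$ as $j\to\infty$, uniformly in $y$.

Add $\frac{L-\sigma_0}4\operatorname{dist}^2(y,[-r_j,r_j])$ to $f_j$. This changes nothing near $y=0$, and it adds at least $\frac{L-\sigma_0}{16}y^2$ when $|y|\ge2r_j$. By weak duality, $(x_j,0)$ is now a global minimizer for large $j$. The resulting problem belongs to $\mathcal P(G,a^\top,L)$.

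**Step 2: The linear models.** For $0<t<1/\rho$ we have the identity

$$P_t\big(tu+(1-t\sigma_0)\nabla h^*(u)\big)=\nabla h^*(u).$$

Since $0\preceq M_j\preceq(\sigma_0-\rho)^{-1}I$, the matrices $tI+(1-t\sigma_0)M_j$ are uniformly positive definite. As $P_t$ is Lipschitz, it follows that $P_t$ is differentiable at $x_j-t\nabla_xf_j(x_j,0)$, with Jacobian $M_j(tI+(1-t\sigma_0)M_j)^{-1}$. This matrix is the proximal map of the $\rho$-weakly convex function

$$G_j=\big(\tfrac12\langle\cdot,M_j\cdot\rangle\big)^*-\tfrac{\sigma_0}2\|\cdot\|^2 .$$

For $q=(q_1,q_2)\in\mathbb R^2$, consider the model problem

$$\min_{x\in\mathbb R^d,\,y\in\mathbb R}\ \frac{\sigma_0}2\|x\|^2-s\delta_jy\langle v_j,x\rangle+\frac{c_j}2y^2-q_1y+G_j(x)\qquad\text{s.t.}\quad a^\top x=q_2 .$$

Its KKT conditions are

$$x=M_j(s\delta_jyv_j-pa),\qquad H_j(y,p)^\top=q.\tag{10}$$

All its oracles are affine, so the averaged step has the form $\xi\mapsto J_j\xi+B_jq$. By Definition 4.1(ii) and the chain rule, $J_j$ is also the derivative of the averaged step for the test problem, at the state $\xi_j^*$ that encodes its minimizer.

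Every $(y,p)$ solves (10) for a suitable $q$. Encoding this solution by $\Theta$ gives a linear map $\Xi_j$ from $\mathbb R^2$ to the state space, with

$$(I-J_j)\Xi_j=B_jH_j.\tag{11}$$

As $j\to\infty$, the matrices $J_j,B_j,\Xi_j$ converge to the matrices $J,B,\Xi$ of the limit model, in which $M_j=M$, $\delta_j=c_j=0$ and $H_j=0$. These limits do not depend on $(c,s)$. Consistency for the limit model gives two facts:

- The map $\Xi$ is injective, and its range is $\ker(I-J)$.
- If $Bq\in\operatorname{range}(I-J)$, then $q=0$. Indeed, a fixed point then exists, whereas (10) with $H_j=0$ is solvable only for $q=0$.

**Step 3: Spectral consequences of the rate.** Start the method on the test problem at $\xi_j^*+\epsilon\zeta$, and let $\epsilon\downarrow0$. There are finitely many possible step sequences of each length. Independence, Jensen's inequality and (7) give

$$\min_{0\le k\le K}\|(J_j-I)J_j^k\zeta\|\le\omega_K\|\zeta\|\qquad\text{for all }\zeta\text{ and }K.$$

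The same inequality holds for the limit $J$.

If $J_j$ had an eigenvalue of modulus greater than one, the left side would stay bounded away from zero for some $\zeta$ in the associated real invariant line or plane. So all eigenvalues of $J_j$ lie in the closed unit disc.

If $(J-I)^2\zeta=0$, the left side for $J$ equals $\|(J-I)\zeta\|$, which must vanish. So the eigenvalue $1$ of $J$ is semisimple, and its multiplicity is two.

**Step 4: The contradiction.** Let $Q_j$ be the real spectral projector of $J_j$ for its two eigenvalues near $1$. Then $Q_j\to Q$, where $Q\Xi=\Xi$ and $\ker Q=\operatorname{range}(I-J)$. For large $j$, the columns of $Q_j\Xi_j$ form a basis of the range of $Q_j$.

Define the $2\times2$ matrix $\Gamma_j$ by $Q_jB_j=Q_j\Xi_j\Gamma_j$. Then $\Gamma_j\to\Gamma$, where $QB=\Xi\Gamma$. The matrix $\Gamma$ does not depend on $(c,s)$, and it is invertible by the second fact in Step 2. Applying $Q_j$ to (11) gives

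$$(I-J_j)\,Q_j\Xi_j=Q_j\Xi_j\,\Gamma_jH_j .$$

By Step 3, both eigenvalues of $\Gamma_jH_j$ have nonnegative real part. So its trace and determinant are nonnegative. Divide them by $e_j$ and $e_j^2$, respectively, and let $j\to\infty$:

$$c\,\Gamma_{11}+s(\Gamma_{12}+\Gamma_{21})\ge0,\qquad \det\Gamma\le0 .$$

The first inequality holds for all $c\in\mathbb R$ and both signs $s$. Hence $\Gamma_{11}=0$ and $\Gamma_{21}=-\Gamma_{12}$, so $\det\Gamma=\Gamma_{12}^2\ge0$. Thus $\det\Gamma=0$, which contradicts invertibility. □

### A.7 Proof of Theorem 4.4

Appending the variable $y$ preserves (4), because the proximal Jacobians are block diagonal and the new column of $A$ is zero. So (a) implies (b) by Proposition 3.1 and Theorem 4.1. Statement (b) implies (c), since $T(w^k)=w^{k+1}$ for $N=1$. Statement (c) implies (a) by Theorem 4.2 and Proposition 3.1.

Theorem 3.2 now shows that (I) and (II) are equivalent. Theorems 4.3 and 3.2 show that (III) implies (I).

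It remains to prove that (I) implies (III). We show that N-RPDC with $N=1$ and the parameters (5) has a uniform rate. Absorb $y$ into $x$. Let $w^*=(x^*,x^*,p^*)$ encode a global minimizer, let $w^0$ be any state, and put $\delta=\|w^0-w^*\|$. The constants below do not depend on $f$ or $b$.

The map $T$ and its proximal argument are Lipschitz, so $\|w^1-w^*\|=O(\delta)$. The proximal step also provides $s^1\in\partial G(x^1)$ within $O(\delta)$ of $s^*=-\nabla f(x^*)-A^\top p^*$. Weak convexity gives

$$G(x^1)\le G(x^*)+\langle s^*,x^1-x^*\rangle+O(\delta^2).$$

The smooth part of $\mathcal L_\gamma^+$ has gradient $(-s^*,0,0)$ at $w^*$. Hence $\mathcal L^+_\gamma(w^1)\le F^*+O(\delta^2)$. Using $x^*$ as a trial point gives $\nu(z^1)\le F^*+O(\delta^2)$. By strong convexity,

$$\mathcal L^+_\gamma(x,z^1,p^1)\ge F^*+\tfrac\sigma4\|x-x^*\|^2-O(\delta)\|x-x^*\|\qquad\text{for all }x,$$

so $\psi(z^1,p^1)\ge F^*-O(\delta^2)$.

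Together these bounds give $\Lambda(w^1)-F^*=O(\delta^2)$. Lemma 4.1 then yields $\sum_{k\ge1}\|w^{k+1}-w^k\|^2=O(\delta^2)$. Thus (7) holds with $\omega_K=O(K^{-1/2})$. □
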